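\documentclass[oneside]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\top}}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\labelenumi}{\alph{enumi})}

\begin{document}

\title{A complete characterization of identifiable filter matrices for Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A filter matrix specifies which transitions of a Markov chain on $k$ states are stored. Ghosh and Chakraborty proposed sufficient conditions on the filter for all positive transition matrices to be identifiable from the stored data. In the first part of this paper we give a necessary and sufficient condition: the filter must have at most one zero row and at most one zero column, and must avoid one explicit configuration. This admits filters outside the earlier classes, and shows that some members of those classes are not identifiable. In the second part we ask that almost every transition matrix be identifiable. We give a rank criterion for the local question, valid for all filters, and a matching criterion for the global question, valid for a large class. The least number of ones in a filter is $k-1$ for identifiability everywhere and, when $k\ge6$, is $k-2$ for identifiability almost everywhere.
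\end{abstract}

\maketitle

\section{Introduction}

When a long realization of a Markov chain cannot be stored, one may choose a set of transitions in advance, keep their occurrences and discard the rest. Ghosh and Chakraborty \cite{GC} introduced this scheme, described the chosen set by a $0$--$1$ \emph{filter matrix}, and estimated the transition probabilities by the EM algorithm. Such estimates are meaningful only if the filtered chain determines the parameters. The main theorem of \cite{GC}, Theorem 13, asserts this for three classes $\mathbb C_1,\mathbb C_2,\mathbb C_3$ of filters when all transition probabilities are positive. It gives no necessary condition.

Here we determine the class of identifiable filters exactly, for every number of states and every initial state (Theorem \ref{main}). The answer contains filters that can store an arbitrarily smaller share of the data than any filter covered in \cite{GC}. It also shows that the theorem of \cite{GC} needs correction for $\mathbb C_2$, $\mathbb C_3$ and part of $\mathbb C_1$. We then allow an exceptional null set of parameters. Many more filters become usable, and we obtain exact criteria for them (Theorems \ref{rank} and \ref{match}) and the size of the sparsest one (Corollary \ref{count}).

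Inference from a fully observed chain is classical \cite{AG,Bil}. In continuous time, Harunari et al.\ \cite{HDPR} and van der Meer, Ertel and Seifert \cite{MES} expressed the waiting times between visible transitions through the hidden part of the generator. Lemma \ref{kernel} is a discrete version of their formula. Maier, Seifert and van der Meer \cite{MSM} used such waiting times to infer hidden paths, and Wu and Jia \cite{WJ} gave criteria for recovering rates from lumped states. For Jackson networks, generic identifiability is proved in \cite{Jack} when every node receives external arrivals, with a dual result for departures. This resembles our case of no zero column or no zero row. To our knowledge, no classification of filter matrices has been given.

Our starting tool is the uniqueness of minimal linear realizations up to similarity, due to Kalman \cite{Kal}. It was applied to local identifiability by Glover and Willems \cite{GW}, and to functions of Markov chains by Kienker \cite{Kie} and by Ito, Amari and Kobayashi \cite{IAK}. The new work lies in deciding which similarities are compatible with a given filter. For this we also use Hall's theorem \cite{Hall} and the idea of the Dulmage--Mendelsohn decomposition \cite{DM}.

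Section 2 fixes the notation. Section 3 characterizes the identifiable filters. Section 4 treats generic identifiability, and Section 5 contains examples. Section 6 is an appendix with the proofs of the three theorems.

\section{Setup}

Let $\mathbf X=(X_0,X_1,\dots)$ be a Markov chain on $\{1,\dots,k\}$, $k\ge2$, with known initial state $X_0=s$. Its transition matrix $P=((p_{ij}))$ belongs to the set $\Theta$ of stochastic matrices with all entries positive. A filter matrix $F=((f_{ij}))$ is a nonzero $k\times k$ matrix of zeros and ones. We identify it with the set $\{(i,j):f_{ij}=1\}$ of \emph{recorded} transitions. The filtered chain $\phi_F(\mathbf X)$ displays $X_t$ if $(X_{t-1},X_t)\in F$ or $(X_t,X_{t+1})\in F$, and displays a blank otherwise.

\begin{example}\label{first}
Let $k=3$ and $F=\{(1,2),(3,3)\}$. The path $2\,1\,1\,2\,3\,1\,3\,3\,2$ is stored as $\_\ \_\ 1\ 2\ \_\ \_\ 3\ 3\ \_$\,.
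\end{example}

Let $R$ be the set of states whose row in $F$ is nonzero. Let $C$ consist of $s$ and the states whose column in $F$ is nonzero. Put
\[
U=R\setminus C,\qquad V=C\setminus R,\qquad H=R^c\cap C^c,\qquad
\Gamma=\{(l,m)\in C^c\times R^c:l\ne m\}.
\]
We write $\mathbb R^\Gamma$ for the $k\times k$ matrices that vanish outside $\Gamma$. For a matrix $M$, we write $M_F$ for the vector of its entries in $F$, and $M_{AB}$ for the submatrix with rows $A$ and columns $B$. The inequality $M>0$ is entrywise. The unit column vectors are $e_1,\dots,e_k$.

Let $Q$ be $P$ with the entries in $F$ replaced by zero. This is the matrix $P^{[0]}$ of \cite{GC}. Note that $q_{ij}=p_{ij}$ whenever $i\notin R$ or $j\notin C$. Let $E$ be the $k\times|F|$ matrix whose column indexed by $(r,j)\in F$ is $p_{rj}e_r$. We have $Q\one+E\one=\one$. Also $Q^n\to0$, because from any state a recorded transition occurs within two steps with positive probability. Hence
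\begin{equation}\label{sum}
\sum_{n\ge0}Q^nE\one=\one .
\end{equation}
Objects built from a second matrix $P'$ carry a prime.

It is convenient to treat the $k^2$ entries of $P$ as independent variables. Call a property of positive matrices \emph{scale free} if it is preserved by $P\mapsto\lambda DPD^{-1}$, for $\lambda>0$ and $D$ diagonal with positive diagonal. By the Perron--Frobenius theorem, the map $(P,\lambda,D)\mapsto\lambda DPD^{-1}$, with $P\in\Theta$ and $d_{11}=1$, is a diffeomorphism onto the set of all positive matrices. So a scale free property holds almost everywhere in $\Theta$, or on a nonempty open subset of $\Theta$, exactly when it does so among all positive matrices.

\section{Identifiability}

\begin{defn}
Write $P\sim P'$ if $\phi_F(\mathbf X)$ has the same law under $P$ and $P'$. We call $P\in\Theta$ \emph{identifiable} if its equivalence class is $\{P\}$, and \emph{locally identifiable} if it is an isolated point of its class. Let $\mathcal I_s$ be the class of filters for which every $P\in\Theta$ is identifiable when the initial state is $s$, and let $\mathcal I=\bigcap_s\mathcal I_s$.
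\end{defn}

We first find out what the filtered chain reveals.

\begin{lem}\label{kernel}
$P\sim P'$ if and only if $e_c\tr Q^nE=e_c\tr (Q')^nE'$ for all $c\in C$ and $n\ge0$.
\end{lem}

\begin{proof}
The filtered chain and the list of times and types of the recorded transitions determine each other. The entry $(r,j)$ of $e_c\tr Q^nE$ is the probability that the chain, started at $c$, makes $n$ unrecorded transitions and then the transition $(r,j)$. By the Markov property, every initial part of the list has a probability that is a product of such entries with $c\in C$. So the entries determine the law.

Conversely, the entries with $c=s$ give the law of the first item of the list. For any other $c\in C$, choose $(r,c)\in F$. The event $(X_1,X_2)=(r,c)$ has positive probability and is determined by the filtered chain. Given this event, the next item has the law described by the vectors $e_c\tr Q^nE$.
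\end{proof}

Thus $\sim$ depends on $s$ only through $C$, and it is coarsest when column $s$ of $F$ is nonzero. That case decides membership of $\mathcal I$. In that case each state of $C$ ends infinitely many recorded transitions. By the law of large numbers, a filter in $\mathcal I$ therefore allows $P$ to be recovered almost surely from a single infinite realization.

\begin{defn}
$P$ is \emph{regular} if the vectors $e_c\tr Q^n$ $(c\in C,\ n\ge0)$ span all row vectors and the vectors $Q^ne_r$ $(r\in R,\ n\ge0)$ span all column vectors.
\end{defn}

\begin{lem}\label{regular}
\begin{enumerate}
\item A matrix $P\in\Theta$ that is not regular is not locally identifiable.
\item Every $P\in\Theta$ is regular if and only if $|R^c|\le1$ and $|C^c|\le1$.
\item Almost every $P\in\Theta$ is regular.
\end{enumerate}
\end{lem}

\begin{proof}
a) The columns of $E$ span the same space as the $e_r$, $r\in R$. Suppose that $y\ne0$ and $y\tr Q^nE=0$ for all $n$. Then $y$ vanishes on $R$, and $y\tr\one=0$ by (\ref{sum}). Hence $|R^c|\ge2$. For $\alpha\notin R$ and small $\varepsilon$, the matrix $P'=P+\varepsilon e_\alpha y\tr$ lies in $\Theta$. It has $E'=E$ and $Q'=Q+\varepsilon e_\alpha y\tr$, so $(Q')^nE=Q^nE$ by induction. Thus $P'\sim P$.

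Suppose instead that $x\ne0$ and $e_c\tr Q^nx=0$ for all $c\in C$ and all $n$. Then $x$ vanishes on $C$, and $\sum_{l\notin C}p_{sl}x_l=0$. Since $P>0$, the set $C^c$ contains two states $\beta\ne\beta'$. For small $\varepsilon$, the matrix $P'=P+\varepsilon x(e_\beta-e_{\beta'})\tr$ lies in $\Theta$, and has $E'=E$ and $e_c\tr(Q')^n=e_c\tr Q^n$. Again $P'\sim P$.

b) The proof of a) gives the ``if'' part. For the converse, let all entries of $P$ equal $1/k$. If $\alpha\ne\alpha'$ lie in $R^c$, then $(e_\alpha-e_{\alpha'})\tr$ annihilates $Q$ and all $e_r$, $r\in R$. If $\beta\ne\beta'$ lie in $C^c$, then $e_\beta-e_{\beta'}$ is annihilated by $Q$ and by all $e_c\tr$, $c\in C$. In both cases $P$ is not regular.

c) Each spanning condition is scale free, and holds when one of a family of minors, polynomial in the entries of $Q$, is nonzero. So it suffices to satisfy each condition by some real matrix $Q$ vanishing on $F$. For the first, take the adjacency matrix of a directed path that starts at $s$ and then runs through $C^c$. For the second, take a path that runs through $R^c$ and then ends at a state of $R$.
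\end{proof}

Let $\mathcal T$ be the group of invertible matrices $T$ such that
\[
T\one=\one,\qquad e_c\tr T=e_c\tr\quad(c\in C),\qquad Te_r\in\mathbb Re_r\quad(r\in R).
\]
Equivalently, $\mathcal T$ consists of the invertible matrices $I+Y-\diag(Y\one)$ with $Y\in\mathbb R^\Gamma$. It is a manifold of dimension $|\Gamma|$.

\begin{lem}\label{fibre}
Let $P\in\Theta$ be regular. Then $T\mapsto T^{-1}PT$ is a homeomorphism from
\begin{equation}\label{set}
\{T\in\mathcal T:\ (T^{-1}QT)_F=0,\ \ T^{-1}PT>0\}
\end{equation}
onto the equivalence class of $P$.
\end{lem}

\begin{proof}
The matrix $P-Q$ is supported on $F\subseteq R\times C$. So for $T\in\mathcal T$, the matrix $T^{-1}(P-Q)T$ is obtained from it by dividing each row $r\in R$ by $t_{rr}$. If $T$ lies in (\ref{set}), it follows that $P'=T^{-1}PT$ lies in $\Theta$, with $Q'=T^{-1}QT$ and $E'=T^{-1}E$. Lemma \ref{kernel} gives $P'\sim P$.

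For the converse we follow Kalman's argument. Let $P'\sim P$. Let $\mathcal O$ have rows $e_c\tr Q^n$ $(c\in C,\ 0\le n<k)$, and let $\mathcal K=[E,QE,\dots,Q^{k-1}E]$. Both have rank $k$, by regularity and the Cayley--Hamilton theorem. By Lemma \ref{kernel},
\[
\mathcal O\mathcal K=\mathcal O'\mathcal K',\qquad \mathcal OQ\mathcal K=\mathcal O'Q'\mathcal K'.
\]
Hence $\mathcal O'$ and $\mathcal K'$ have rank $k$. Fix a left inverse $\mathcal O^+$ of $\mathcal O$ and put $T=\mathcal O^+\mathcal O'$. The first identity gives $\mathcal K=T\mathcal K'$, so $T$ is invertible, and then $\mathcal O'=\mathcal OT$. The second gives $QT=TQ'$.

The blocks with $n=0$ give $e_c\tr T=e_c\tr$ and $E=TE'$. The latter says that $Te_r=t_{rr}e_r$ and $p'_{rj}=p_{rj}/t_{rr}$ for $(r,j)\in F$. Equation (\ref{sum}) for $P$ and for $P'$ gives $T\one=\one$. So $T$ lies in (\ref{set}) and $P'=T^{-1}PT$.

Finally, every $T$ in (\ref{set}) that is mapped to $P'$ satisfies $\mathcal O'=\mathcal OT$. So it equals $\mathcal O^+\mathcal O'$, which is continuous in $P'$.
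\end{proof}

We can now describe the identifiable filters.

\begin{description}
\item[Class $\mathbb D_s$] This consists of the filter matrices $F$ such that
\end{description}
\begin{enumerate}
\item $F$ has at most one zero row;
\item $F$ has at most one zero column other than column $s$;
\item if there are a zero row $\alpha$ and a zero column $\beta\ne s$, and $\alpha\ne\beta$, then row $\beta$ or column $\alpha$ contains a one in a position other than $(\beta,\alpha)$.
\end{enumerate}
\begin{description}
\item[Class $\mathbb D$] This is defined by the same conditions, with no exemption for column $s$.
\end{description}

The following is our main result. Its proof is in the appendix.

\begin{thm}\label{main}
For every $k\ge2$ and every initial state $s$, we have $\mathcal I_s=\mathbb D_s$. Moreover $\mathcal I=\mathbb D$.
\end{thm}

To compare this with \cite{GC}, we recall the classes used there. A filter in $\mathbb C_1$ has a zero row $\alpha$, a zero column $\beta$, and a single one in each other row and column. A filter in $\mathbb C_2$ has two zero columns $\alpha,\beta$, ones in all other positions of rows $\alpha,\beta$, and a permutation matrix as the remaining block.\footnote{As printed, the definition asks for a single one in columns that must contain at least two. We apply that requirement to the remaining block. Our conclusions use only that a member of $\mathbb C_2$ has exactly two zero columns and no zero row, except in Example \ref{cross}.} The class $\mathbb C_3$ consists of the transposes of these. Theorem \ref{main} gives at once:

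\begin{cor}\label{compare}
\begin{enumerate}
\item A filter in $\mathbb C_1$ with $f_{\beta\alpha}=0$ lies in $\mathcal I$. One with $f_{\beta\alpha}=1$ lies in $\mathcal I_s$ only for $s=\beta$.
\item Let $k\ge3$. A filter in $\mathbb C_2$ lies in $\mathcal I_s$ exactly when $s\in\{\alpha,\beta\}$. A filter in $\mathbb C_3$ lies in no $\mathcal I_s$.
\item The least number of ones of a filter in $\mathcal I$ is $k-1$. It is attained by $\{(i,i):i<k\}$.
\end{enumerate}
\end{cor}

So Theorem 13 of \cite{GC} does not hold as stated, and Example \ref{counter} gives a numerical counterexample. One gap is in Lemma 11 of that paper, which conditions on the unfiltered chain being in a given state. That event need not be determined by the filtered chain. The filter used in the numerical studies of \cite{GC} lies in $\mathbb D$, so those studies concern an identifiable model.

\section{Generic identifiability}

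The matrices that violate conditions a) and b) in the proof of Lemma \ref{regular} form a null set. This suggests a weaker requirement.

\begin{defn}
Let $\mathcal G$ be the class of filters for which, whatever the initial state, almost every $P\in\Theta$ is identifiable. Define $\mathcal G_{\rm loc}$ in the same way with local identifiability.
\end{defn}

By Lemma \ref{kernel}, we may assume throughout this section that column $s$ is nonzero. Then $C^c$ is the set of zero columns and $R^c$ is the set of zero rows. For a real matrix $P$, define the linear map
\[
J_P:\mathbb R^\Gamma\to\mathbb R^F,\qquad J_P(Y)=(PY-YP)_F .
\]
Its entry in row $(i,j)\in F$ and column $(l,m)\in\Gamma$ is
\begin{equation}\label{entry}
\delta_{jm}\,p_{il}-\delta_{il}\,p_{mj}.
\end{equation}
Let $\rho$ be the largest rank of $J_P$ over all real $P$.

\begin{thm}\label{rank}
\begin{enumerate}
\item For almost every $P\in\Theta$, the equivalence class of $P$ is, near $P$, a manifold of dimension $|\Gamma|-\rho$. Thus $F\in\mathcal G_{\rm loc}$ if and only if $\rho=|\Gamma|$.
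\item Suppose that $H=\emptyset$ and $F\cap(U\times V)=\emptyset$. Then $P\in\Theta$ is identifiable if and only if it is regular and $J_P$ is injective. Thus $F\in\mathcal G$ if and only if $\rho=|\Gamma|$.
\end{enumerate}
\end{thm}

If $F$ has no zero row, or no zero column, then $\Gamma$ is empty and b) gives $F\in\mathcal G$. In particular, for $k\ge3$ the assertion of \cite{GC} about $\mathbb C_2$ and $\mathbb C_3$ is true for almost every $P$.

We next turn the rank condition into a combinatorial one, and allow recorded transitions from $U$ to $V$.

\begin{defn}
The elements of $\Gamma$ are called \emph{cells}. A transition $(i,j)\in F$ \emph{meets} the cell $(l,m)$ if $i=l$ or $j=m$. An \emph{assignment} is an injection $\mu:\Gamma\to F$ such that $\mu(c)$ meets $c$ for every cell $c$. A transition $(u,v)\in F\cap(U\times V)$ is \emph{critical} if it lies in the range of every assignment, and some assignment has $\mu(u,v)=(u,v)$.

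The filter is \emph{separated} if $H=\emptyset$ and at least one of the following holds: no column of $F$ has two ones in the rows $U$; no row of $F$ has two ones in the columns $V$.
\end{defn}

By (\ref{entry}) and the expansion of a determinant, every filter in $\mathcal G_{\rm loc}$ has an assignment. When $H=\emptyset$, Hall's theorem shows that an assignment exists exactly when, for all $S\subseteq U$ and $W\subseteq V$, at least $|S||W|$ ones lie in the union of the rows $S$ and the columns $W$.

A filter with $H=\emptyset$ is separated if it has at most one zero row, or at most one zero column, or at most one 1 in each row, or at most one 1 in each column.

\begin{thm}\label{match}
Let $F$ be separated.
\begin{enumerate}
\item $F\in\mathcal G_{\rm loc}$ if and only if $F$ has an assignment.
\item $F\in\mathcal G$ if and only if $F$ has an assignment and no critical transition.
\end{enumerate}
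\end{thm}

Both conditions can be checked in polynomial time by bipartite matching. Adding ones to a filter loses no information, as observed in \cite[Lemma 7]{GC}. So every filter that contains a filter satisfying b) also lies in $\mathcal G$.

\begin{cor}\label{count}
The least number of ones of a filter in $\mathcal G$ is $k-1$ for $2\le k\le5$ and $k-2$ for $k\ge6$. The same holds for $\mathcal G_{\rm loc}$.
\end{cor}

\begin{proof}
Let $F\in\mathcal G_{\rm loc}$, and put $x=|C^c|$, $y=|R^c|$ and $h=|H|$. If $\min(x,y)\le1$, then $|F|\ge k-1$. So let $x,y\ge2$.

The row sums and column sums of $F$ add up to $2|F|$. Each of the $k-x-y+h$ states in $R\cap C$ contributes at least $2$. The rows $U$ and the columns $V$ contain the range of an assignment, so they contribute at least $|\Gamma|=xy-h$. Therefore
\[
2|F|\ge2(k-x-y+h)+xy-h=2(k-2)+(x-2)(y-2)+h .
\]
So $|F|\ge k-2$. Equality forces $h=0$, and then $k-2=|F|\ge|\Gamma|\ge4$.

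The value $k-1$ is attained by Corollary \ref{compare}. For $k\ge6$, take
\begin{equation}\label{sparse}
F=\{(1,3),(3,5),(2,4),(4,6)\}\cup\{(i,i):7\le i\le k\}.
\end{equation}
This filter is separated, with $U=\{1,2\}$ and $V=\{5,6\}$, and has no ones in $U\times V$. The cells $(1,5),(1,6),(2,5),(2,6)$ can be assigned the transitions $(1,3),(4,6),(3,5),(2,4)$, in that order. Theorem \ref{match} gives $F\in\mathcal G$.
\end{proof}

Without separation, the problem contains a well-known question about low-rank matrix completion \cite{SC,BDGGL}. Let $1\le d<\min(m,n)$. A pattern $G\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$ is \emph{independent in rank $d$} if, for generic $A_1\in\mathbb R^{m\times d}$ and $A_2\in\mathbb R^{n\times d}$, no nonzero matrix $M$ supported on $G$ satisfies $A_1\tr M=0$ and $MA_2=0$. This is the Jacobian form of the condition that generic values on $G$ extend to a complex matrix of rank at most $d$.

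\begin{prop}\label{completion}
From any pattern $G$ with no full column one can construct a filter on $2m+n$ states that lies in $\mathcal G$ if and only if $G$ is independent in rank $d$.
\end{prop}

\begin{proof}
Take disjoint sets of states $U,V,K_1,K_2$ of sizes $m-d,\ n,\ m,\ d$, and regard $G$ as a subset of $K_1\times V$. Let $F$ consist of the loops at $K_1\cup K_2$, the set $U\times K_2$ and the set $(K_1\times V)\setminus G$. Theorem \ref{rank} b) applies.

View $Y$ as a $U\times V$ matrix, and put $A_2=P_{VK_2}$ and $M=P_{K_1U}Y$. Then $J_P(Y)=0$ says that $YA_2=0$ and that $M$ is supported on $G$. For generic $P$, the matrix $P_{K_1U}$ is injective, and its range is the kernel of $A_1\tr$ for a generic $A_1$. So $Y\mapsto M$ is a bijection from $\ker J_P$ onto the space of matrices in the definition of independence.
\end{proof}

Two questions are not settled here. We have no criterion for $\mathcal G$, as opposed to $\mathcal G_{\rm loc}$, that covers every filter. We also do not treat transition matrices with structural zeroes.

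\section{Examples}

\begin{example}\label{counter}
The filter $\{(1,2),(3,3)\}$ of Example \ref{first} lies in $\mathbb C_1$, with $\alpha=2$ and $\beta=1$. Let
\[
P=\begin{bmatrix}0.4&0.3&0.3\\0.4&0.2&0.4\\0.2&0.3&0.5\end{bmatrix},\quad
T=\begin{bmatrix}0.5&0.5&0\\0&1&0\\0&0&1\end{bmatrix},\quad
P'=\begin{bmatrix}0.2&0.6&0.2\\0.2&0.4&0.4\\0.1&0.4&0.5\end{bmatrix}.
\]
Then $P'=T^{-1}PT$ and $(T^{-1}QT)_F=0$. So from initial state $2$ or $3$, the matrices $P$ and $P'$ give the same likelihood to every filtered chain of every length. The transition $(1,2)$ is critical, so this filter lies in $\mathcal G_{\rm loc}$ but not in $\mathcal G$.
\end{example}

\begin{example}\label{cross}
Let $k\ge4$, and let $F$ record exactly the transitions into or out of state $1$. Then $F\in\mathcal I$. Every member of $\mathbb C_1\cup\mathbb C_2\cup\mathbb C_3$ has a one outside $F$. Indeed, $F$ has no three ones in distinct rows and columns, and only its first row and first column contain more than one 1.

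Let every row of $P$ be $(\varepsilon,\frac{1-\varepsilon}{k-1},\dots,\frac{1-\varepsilon}{k-1})$. In the long run, $F$ records a fraction $2\varepsilon-\varepsilon^2$ of the transitions. Every filter containing a member of the three classes records a fraction at least $(1-\varepsilon)^2/(k-1)^2$. The ratio of the two tends to zero with $\varepsilon$.
\end{example}

\begin{example}
For the filter (\ref{sparse}), $J_P$ has four nonzero rows. It is injective exactly when
\[
p_{31}p_{42}p_{54}p_{63}\ne p_{32}p_{41}p_{53}p_{64}.
\]
Every regular $P$ satisfying this inequality is identifiable from $k-2$ types of transition.
\end{example}

\begin{example}
Separation cannot be dropped from Theorem \ref{match}. Let $k=5$ and $F=\{(1,5),(2,5),(5,3),(5,4)\}$, so that $U=\{1,2\}$ and $V=\{3,4\}$. An assignment exists. But if $\xi$ and $\eta$ are nonzero vectors supported on $U$ and $V$ with $(P\xi)_5=0$ and $(\eta\tr P)_5=0$, then $J_P(\xi\eta\tr)=0$. Such vectors always exist, so $F\notin\mathcal G_{\rm loc}$.
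\end{example}

\section{Appendix}

\subsection*{Proof of Theorem \ref{main}}

Conditions a) and b) in the definition of $\mathbb D_s$ say that $|R^c|\le1$ and $|C^c|\le1$. They are necessary by Lemma \ref{regular} a) and b). Assume that they hold. Then every $P\in\Theta$ is regular, and by Lemma \ref{fibre} we must decide whether the set (\ref{set}) always equals $\{I\}$.

\textbf{Case a: $\Gamma=\emptyset$.} Then $\mathcal T=\{I\}$, so $F\in\mathcal I_s$. Condition c) is vacuous.

\textbf{Case b: $R^c=\{\alpha\}$ and $C^c=\{\beta\}$ with $\alpha\ne\beta$.} The elements of $\mathcal T$ are
\[
T=I+te_\beta(e_\alpha-e_\beta)\tr,\qquad t\ne1 .
\]
We have $Te_\alpha=e_\alpha+te_\beta$ and $Te_j=e_j$ for $j\ne\alpha,\beta$. Row $\beta$ of $T^{-1}$ is $(e_\beta-te_\alpha)\tr/(1-t)$, and its other rows are those of $I$. So for $(i,j)\in F$,
\[
(T^{-1}QT)_{ij}=\begin{cases}
0&\text{if }i\ne\beta,\ j\ne\alpha,\\
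t\,p_{i\beta}&\text{if }i\ne\beta,\ j=\alpha,\\
-t\,p_{\alpha j}/(1-t)&\text{if }i=\beta,\ j\ne\alpha,\\
t\,(p_{\beta\beta}-p_{\alpha\alpha}-t\,p_{\alpha\beta})/(1-t)&\text{if }i=\beta,\ j=\alpha .
\end{cases}
\]
If condition c) holds, the second or third line occurs. It forces $t=0$, so $F\in\mathcal I_s$.

If c) fails, only the first and last lines occur. Then $t=(p_{\beta\beta}-p_{\alpha\alpha})/p_{\alpha\beta}$ makes all these entries vanish. Choose $P$ close to the matrix with all entries $1/k$, with $p_{\beta\beta}\ne p_{\alpha\alpha}$. Then $t$ is small and nonzero, so $T\ne I$ and $T^{-1}PT>0$. Hence $F\notin\mathcal I_s$.

This proves that $\mathcal I_s=\mathbb D_s$. Membership of $\mathcal I$ is decided by an initial state with a nonzero column, and for such a state $\mathbb D_s$ and $\mathbb D$ impose the same conditions. \qed

\subsection*{Proof of Theorem \ref{rank}}

\textbf{Part 1.} The map $J_P$ involves only entries of $P$ in the rows $R^c$ or the columns $C^c$, so $J_P=J_Q$. Its rank is scale free, as the substitution $Y\mapsto DYD^{-1}$ shows. Hence almost every $P\in\Theta$ is regular and has $\operatorname{rank}J_P=\rho$. Fix such a $P$, and define $\Phi:\mathcal T\to\mathbb R^F$ by
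\[
\Phi(T)_{ij}=t_{ii}\,(T^{-1}QT)_{ij}.
\]
Near $I$, the set (\ref{set}) coincides with $\Phi^{-1}(0)$.

The tangent vectors to $\mathcal T$ at $T$ are $T(Y+\Lambda)$, where $Y\in\mathbb R^\Gamma$ and $\Lambda=-\diag(Y\one)$. Put $\tilde Q=T^{-1}QT$, and let $(i,j)\in F$. Since $j\in C$, we have $\Lambda_{jj}=0$. So the derivative of $\tilde q_{ij}$ in this direction is $(\tilde QY-Y\tilde Q)_{ij}-\Lambda_{ii}\tilde q_{ij}$. Since $i\in R$, column $i$ of $Y$ is zero, so the derivative of $t_{ii}$ is $t_{ii}\Lambda_{ii}$. The derivative of $\Phi_{ij}$ is therefore $t_{ii}J_{\tilde Q}(Y)_{ij}$.

It follows that $\Phi$ has rank at most $\rho$ everywhere and rank $\rho$ at $I$. So it has constant rank near $I$. The constant rank theorem and Lemma \ref{fibre} prove a).

\textbf{Part 2.} Assume that $H=\emptyset$, so that $\Gamma=U\times V$. We claim that a regular $P\in\Theta$ fails to be identifiable exactly when some nonzero $Y\in\mathbb R^\Gamma$ satisfies
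\begin{equation}\label{ric}
(PY-YP-YPY)_F=0,\qquad B:=(I-Y)P(I+Y)>0 .
\end{equation}
Put $w=\one-Y\one$ and $D=\diag(w)$. Then $w_c=1$ for $c\in C$, and $Y^2=0$. The elements of $\mathcal T$ are the matrices $T=D+Y=(I+Y)D$ with $D$ invertible. For these,
\[
T^{-1}PT=D^{-1}BD,\qquad T^{-1}QT=D^{-1}(Q+QY-YQ-YQY)D .
\]
The last three terms in the bracket use only entries of $Q$ in the columns $U$ or the rows $V$, where $Q$ agrees with $P$. So $(T^{-1}QT)_F=0$ is the equation in (\ref{ric}).

It remains to compare the positivity conditions. Suppose that $T^{-1}PT>0$. For $u\in U$, its entry $(s,u)$ is $p_{su}w_u$. So $w>0$, and hence $B>0$. Conversely, suppose that $B>0$. It is similar to $P$, so its spectral radius is $1$. Since $Bw=w$ and $w_s=1$, the Perron--Frobenius theorem gives $w>0$. Hence $T\in\mathcal T$ and $T^{-1}PT>0$. The claim now follows from Lemma \ref{fibre}.

If $F\cap(U\times V)=\emptyset$, then $(YPY)_F=0$, and the equation in (\ref{ric}) is $J_P(Y)=0$. Small multiples of any solution satisfy $B>0$. Together with Lemma \ref{regular}, this proves b). \qed

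\subsection*{Proof of Theorem \ref{match}}

Solvability of (\ref{ric}) with $Y\ne0$ is scale free. So we let $P$ range over all positive matrices. The problem is unchanged if we transpose $F$ and $P$, exchange $U$ and $V$, and replace $Y$ by $-Y\tr$. We may therefore assume that
\begin{equation}\label{sep}
\text{each column of $F$ has at most one 1 in the rows $U$.}
\end{equation}
The equations in (\ref{ric}) involve three disjoint blocks of $P$. The block $P_{RU}$ occurs in $PY$, the block $P_{VC}$ in $YP$, and the block $P_{VU}$ in $YPY$. For a set $\Omega$ of cells, let $N(\Omega)$ be the set of transitions in $F$ that meet a cell of $\Omega$.

\medskip
\textbf{Part 1: nonzero minors.} Let $\Omega$ be a set of cells, and let $\mu:\Omega\to F$ be an injection such that $\mu(c)$ meets $c$ for each $c$. We show that the minor of $J_P$ with rows $\mu(\Omega)$ and columns $\Omega$ is a nonzero polynomial. A related specialization to unit vectors is used in \cite[Lemma 3.1]{BDGGL}.

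Let $\Omega_1$ consist of the cells $(u,v)\in\Omega$ for which $\mu(u,v)$ lies in row $u$, and let $\Omega_2=\Omega\setminus\Omega_1$. Specialize $P$ as follows.
\begin{itemize}
\item[$(*)$] All minors of $P_{RU}$ are nonzero. We put $p_{vj}=t$ whenever $(u,v)\in\Omega_1$ and $\mu(u,v)=(u,j)$. All other entries of $P_{VC}$ are zero.
\end{itemize}
By (\ref{entry}) and (\ref{sep}), each column of $P_{VC}$ enters at most one row of $J_P$. So $t$ occurs exactly in the positions $(\mu(c),c)$ with $c\in\Omega_1$.

The coefficient of $t^{|\Omega_1|}$ in our minor is therefore, up to sign, the minor with rows $\mu(\Omega_2)$ and columns $\Omega_2$. The matrix of that minor is block diagonal, with one block for each column $v$ that contains a cell of $\Omega_2$. Each block is a square submatrix of $P_{RU}$. So the coefficient is nonzero, and our minor is nonzero for large $t$.

Taking $\Omega=\Gamma$ and using Theorem \ref{rank} a) proves assertion a). For b) we may now assume that an assignment exists. In particular $|N(\Omega)|\ge|\Omega|$ for every $\Omega$.

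\medskip
\textbf{Part 2: no critical transition implies $F\in\mathcal G$.} Fix nonempty sets $S\subseteq U$ and $W\subseteq V$, and put $N=N(S\times W)$. We show that, for almost every $P$, the equations in (\ref{ric}) have no solution whose set of nonzero rows is exactly $S$ and whose set of nonzero columns is exactly $W$. There are finitely many pairs $(S,W)$, so this suffices.

\textbf{Case a: $|N|>|S||W|$.} Fix $P_{VU}$, and fix $P_{RU}$ with all minors nonzero. For $v\in W$, let $m_v$ be the number of transitions $(i,v)\in F$ with $i\notin S$. Their equations read
\[
\sum_{u\in S}p_{iu}y_{uv}=0 .
\]
If some $m_v\ge|S|$, column $v$ of $Y$ vanishes, and there is no solution of the required kind. Otherwise these equations confine $Y$ to an open subset of a linear space of dimension $|S||W|-\sum_v m_v$.

The other $|N|-\sum_vm_v$ elements of $N$ are the transitions $(u,j)\in F$ with $u\in S$. Their equations read
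\[
\sum_{v\in V}y_{uv}p_{vj}=(PY-YPY)_{uj},
\]
and the right side does not involve $P_{VC}$. By (\ref{sep}), distinct equations have distinct $j$. Also row $u$ of $Y$ is nonzero. So for each $Y$ they are independent affine conditions on $P_{VC}$.

The pairs $(Y,P_{VC})$ that satisfy all these equations thus form a manifold of dimension
\[
|V||C|+|S||W|-|N|<|V||C| .
\]
Its projection to the space of blocks $P_{VC}$ is a null set. The set of $P$ admitting a solution is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.

\textbf{Case b: $|N|=|S||W|$.} Every assignment maps $S\times W$ onto $N$. Fix an assignment $\mu$. Form a directed graph on $S\times W$ with an arc $c\to c'$ whenever $\mu(c)$ meets $c'$. Let $\Omega$ be a strongly connected component with no outgoing arc.

We claim that no transition in $\mu(\Omega)$ lies in $S\times W$. Suppose that $c\in\Omega$ and $\mu(c)=(u,v)\in S\times W$. There is an arc from $c$ to the cell $(u,v)$. So that cell belongs to $\Omega$, and the arc is a loop or lies on a simple directed cycle. Give each cell of the cycle the transition that $\mu$ gives to its predecessor. The result is an assignment that sends the cell $(u,v)$ to the transition $(u,v)$. This transition lies in $N$, and hence in the range of every assignment. So it is critical, contrary to the hypothesis.

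Now let $Y$ be a solution with the prescribed rows and columns. By the claim, $(YPY)_{ij}=0$ for all $(i,j)\in\mu(\Omega)$. So the equations indexed by $\mu(\Omega)$ are linear and homogeneous. Since $\Omega$ has no outgoing arc, they involve only the entries of $Y$ in $\Omega$. By Part 1, for almost every $P$ they force $Y$ to vanish on $\Omega$.

But for $c\in\Omega$, the transition $\mu(c)$ meets every cell of some row or some column of $S\times W$, and all these cells lie in $\Omega$. So $Y$ has a zero row in $S$ or a zero column in $W$. This is a contradiction.

\medskip
\textbf{Part 3: a critical transition implies $F\notin\mathcal G$.} Let $(a,b)$ be critical, and let $\mu$ be an assignment with $\mu(a,b)=(a,b)$. We show that (\ref{ric}) has a nonzero solution for all $P$ in a nonempty open set.

\textbf{Step 1.} No assignment avoids $(a,b)$. By Hall's theorem, there is a set $\Omega$ of cells with $|N(\Omega)\setminus\{(a,b)\}|<|\Omega|$. Put $N=N(\Omega)$. Then $(a,b)\in N$ and $|N|=|\Omega|$. So $\mu$ maps $\Omega$ onto $N$, and the cell $(a,b)$ lies in $\Omega$.

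If $Y$ is supported on $\Omega$ and $(i,j)\in F\setminus N$, then row $i$ and column $j$ of $Y$ vanish, and the equation indexed by $(i,j)$ holds. So only the equations indexed by $N$ remain.

Let $J$ be the square submatrix of $J_P$ with rows $N$ and columns $\Omega$. Let $J_0$ be $J$ without row $(a,b)$ and column $(a,b)$. By Part 1, $\det J$ and $\det J_0$ are nonzero polynomials.

When $J_0$ is invertible, there is a unique matrix $Z$ supported on $\Omega$ such that $z_{ab}=1$ and $J_P(Z)$ vanishes on $N\setminus\{(a,b)\}$. Let $\Delta$ be the determinant of the matrix obtained from $J$ by replacing column $(a,b)$ with $(ZPZ)_N$. It is a rational function of $P$. By (\ref{entry}) and (\ref{sep}), the variable $p_{bb}$ occurs in $J$ only in row $(a,b)$ and column $(a,b)$. Hence $J_0$, $Z$ and $\Delta$ do not depend on $p_{bb}$.

\textbf{Step 2.} We show that $\Delta$ is not identically zero. Apply the specialization $(*)$ to the restriction of $\mu$ to $\Omega\setminus\{(a,b)\}=\Omega_1\cup\Omega_2$, with $t$ so large that $J_0$ is invertible. In $P_{VU}$, put $p_{ba}=1$ and all other entries equal to zero.

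Define $Z^*$ as follows. It has $z^*_{ab}=1$. Its entries in the cells of $\Omega_2$ lying in column $b$ solve the system
\[
\sum_u p_{iu}z^*_{ub}=0,\qquad (i,b)\in\mu(\Omega_2),
\]
which is square and nonsingular. All its other entries are zero. We check that $Z^*=Z$.
\begin{itemize}
\item Let $(u,j)=\mu(u,v)$ with $(u,v)\in\Omega_1$. Then $j\ne b$ by (\ref{sep}), so $(PZ^*)_{uj}=0$. Also $(Z^*P)_{uj}=tz^*_{uv}=0$.
\item Let $(i,v)\in\mu(\Omega_2)$. Then $(PZ^*)_{iv}=0$ by construction. If $i\notin U$, row $i$ of $Z^*$ is zero. If $i\in U$, column $v$ of $P_{VC}$ is zero by (\ref{sep}). In both cases $(Z^*P)_{iv}=0$.
\end{itemize}
So $Z=Z^*$ is supported on column $b$. Now $(ZPZ)_{ij}=z_{ib}z_{aj}$ vanishes unless $i\in U$ and $j=b$. By (\ref{sep}), the only such transition in $F$ is $(a,b)$, where the value is $1$. Thus $(ZPZ)_N$ is the unit vector at $(a,b)$, and $\Delta=\pm\det J_0\ne0$.

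\textbf{Step 3.} By Step 2, we can give positive values to all entries other than $p_{bb}$ so that $\det J_0\ne0$ and $\Delta\ne0$. The number $J_P(Z)_{ab}$ is affine in $p_{bb}$ with slope $-1$. Choose the real value of $p_{bb}$ that makes it zero. Then add a large multiple of $I$ to $P$. This changes neither $J_P$ nor $ZPZ$, because $Z^2=0$. We obtain a positive matrix $P_0$ and a matrix $Z_0$ with $J_{P_0}(Z_0)=0$ and $\Delta(P_0)\ne0$.

\textbf{Step 4.} Consider the square system
\[
(PZ-ZP-\tau ZPZ)_N=0,
\]
where $Z$ is supported on $\Omega$ with $z_{ab}=1$. The unknowns are $\tau$ and the other entries of $Z$ in $\Omega$. At $P=P_0$ it has the solution $(\tau,Z)=(0,Z_0)$, and the Jacobian determinant there is $\pm\Delta(P_0)\ne0$. By the implicit function theorem, it has a solution $(\tau(P),Z(P))$ depending continuously on $P$ near $P_0$.

If $\tau(P)=0$, then $\det J=0$ at $P$. So $\tau(P)\ne0$ outside a proper algebraic set. For the remaining $P$ close enough to $P_0$, the matrix $Y=\tau(P)Z(P)$ is nonzero, satisfies the equations in (\ref{ric}), and is so small that $B>0$. These $P$ form a nonempty open set. Since almost every $P$ is regular, $F\notin\mathcal G$. \qed

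\end{document}
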